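\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\FF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dW}{\,\mathrm d\mathsf W}
\newcommand{\eps}{\varepsilon}
\newcommand{\stp}[1]{\par\smallskip\noindent\textbf{Step #1.}\ }

\title{Approximate Controllability of Stochastic Integrodifferential Heat Systems with Linear Noise:\\ the Critical Flatness of the Memory Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
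\noindent We study the heat equation with a memory kernel $k\in C^1$, a linear noise $b(t)\vartheta\dW$, bounded nonlinear terms and a nonlocal initial condition. The coefficient $b$ is independent of the space variable, bounded, and bounded away from zero. The control acts in the drift, on an open set that is not dense. For the linear equation, memory alone and noise alone are known to preserve approximate controllability. We prove that together they destroy it whenever $k(0)\ne0$, and more generally whenever $|k|$ is almost increasing near $0$ and $\int_0\sqrt{t^{-1}\log^+(1/|k(t)|)}\dd t<\infty$. The reason is that, outside the control region, the final state bounds the whole trajectory in a weak sense, uniformly in the control. Conversely, suppose that $k(0)=0$ and that the variation of $k$ on $[0,t]$ is $O(e^{-K/t})$ for some $K>0$. Then approximate controllability holds from every nonempty open set, for Lipschitz nonlinear terms and a nonlocal term with small Lipschitz constant. For such data and $k(t)=\exp(-t^{-\gamma})$, the system is approximately controllable if and only if $\gamma\ge1$.
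\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification:}} 93B05, 60H15, 45K05, 35R09.

\section{Introduction}
The purpose of this paper is to find out how the memory kernel decides the approximate controllability of the stochastic integrodifferential system
\begin{equation}\label{sys}
\begin{cases}
\mathrm d\vartheta(t)=\Big[A\vartheta(t)+\displaystyle\int_0^t k(t-s)A^\nu\vartheta(s)\dd s+\one_\omega u(t)+f(t,\vartheta(t))\Big]\mathrm dt\\[2mm]
\hspace{18mm}+\big[b(t)\vartheta(t)+g(t,\vartheta(t))\big]\dW(t),\qquad t\in J=[0,c],\\[1mm]
\vartheta(0)=\vartheta_0+\E\displaystyle\int_0^c\zeta(s,\vartheta(s))\dd s .
\end{cases}
\end{equation}
Here $\OO\subset\mathbb R^d$ is a smooth bounded connected open set, $A$ is the Dirichlet Laplacian in $\HH=L^2(\OO)$, and $\vartheta_0\in\HH$. The adapted control $u$ acts on a nonempty open set $\omega\subset\OO$. The kernel $k\in C^1(J)$ is real, and $\nu\in\{0,1\}$, so the memory acts either on the state or on its Laplacian. The Wiener process $\mathsf W$ is one-dimensional, and $b$ is a bounded, real, progressively measurable process that does not depend on the space variable. The maps $f,g,\zeta$ are bounded.

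The usual approach to such systems assumes that the linear deterministic part is approximately controllable and treats the other terms as perturbations; see Mahmudov \cite{Mah}. Ly, Kasinathan, Kasinathan, Chalishajar and Diop \cite{Ly} follow this approach for nonlocal integrodifferential systems, using Grimmer's resolvent operator \cite{Gri}. Their controllability statement requires a uniformly bounded diffusion coefficient. This excludes the simplest multiplicative noise, $b(t)\vartheta\dW$, which is the linearization at zero of the noise in their own example. Our starting point is the question of whether this noise can be allowed.

Two lines of work suggest that it can. Without noise, the heat equation with a regular memory kernel is approximately controllable; see Barbu and Iannelli \cite{BI} and Halanay and Pandolfi \cite{HP}. The negative results of \cite{GI,HP} concern null controllability, for which moving controls are studied in \cite{CZZ,WZZ}. Without memory, L\"u \cite{Lu} proved null and approximate controllability by one drift control when $b$ is independent of the space variable. L\"u and Wang \cite{LW} recently treated spatially analytic coefficients on the torus, and Hern\'andez-Santamar\'ia and Peralta \cite{HSP} obtained null controllability for further classes of noise. On the negative side, Huang and Liu \cite{HL} disproved null controllability for a smooth, compactly supported coefficient $b(x)$. X.~Liu \cite{XL} showed that controllability of a pair of stochastic parabolic equations can be lost through the coupling in the diffusion.

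We show that the two positive theories cannot be combined. The constant coefficient equation
\[
\mathrm d\vartheta=\Big[\Delta\vartheta+\int_0^te^{-(t-s)}\Delta\vartheta(s)\dd s+\one_\omega u\Big]\mathrm dt+b\,\vartheta\dW
\]
is not approximately controllable for any $b\neq0$, any time $c$, and any $\omega$ that is not dense in $\OO$. Without memory, the noise multiplies the state by a scalar factor, and one compensates by multiplying the control by the same factor. The memory term does not receive this factor. The mismatch leaves fluctuations in $\vartheta(c)$ from which the past can be recovered.

Our contributions are the following.
\begin{itemize}
\item Suppose that $|b|$ is bounded away from zero, that $|k|$ is almost increasing near $0$, and that
\begin{equation}\label{dini}
\int_0^{\delta_0}\sqrt{\frac{\log^+(1/|k(t)|)}{t}}\dd t<\infty\quad\text{for some }\delta_0>0 .
\end{equation}
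This covers every kernel with $k(0)\ne0$ and every nonzero analytic kernel. Outside $\overline\omega$, the final state and the bounds of $f$ and $g$ then control the whole trajectory, tested against a dense class of functions (Theorem \ref{est}). If $\omega$ is not dense, approximate controllability fails (Theorem \ref{neg}).
\item Under the same assumptions, let the system be linear and let $\partial\omega$ have measure zero. A deterministic state can be steered approximately to another one if and only if both vanish outside $\omega$ (Theorem \ref{pairs}).
\item Suppose instead that $k(0)=0$ and $\int_0^t|k'|=O(e^{-K/t})$ for some $K>0$, however small. If $f,g,\zeta$ are Lipschitz, with a small constant for $\zeta$, then \eqref{sys} is approximately controllable from every $\omega$ (Theorem \ref{pos}).
\end{itemize}
These results settle the whole scale $k(t)=\exp(-t^{-\gamma})$, including the critical value $\gamma=1$. For general monotone kernels a logarithmic gap remains, which we describe in Section \ref{sec5}.

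The negative results use the energy estimate of Pardoux and Peng \cite{PP}. They also use, in quantitative form, Peng's observation \cite{Pe} that a square integrable drift cannot cancel fluctuations created just before the final time. These give an interpolation inequality that loses derivatives, and \eqref{dini} allows the loss to be absorbed in a class of compactly supported test functions. The positive result uses MacCamy's reduction of the memory term \cite{MC} and Kannai's formula \cite{Ka}, whose use in control theory is familiar from \cite{Mi}. No statement of \cite{Ly} is used in the proofs.

Section \ref{sec1} collects the tools. Section \ref{sec2} gives the existence of mild solutions and the main estimate. The controllability theorems are proved in Section \ref{sec3} and applied to an example in Section \ref{sec4}.

\section{Preliminary results}\label{sec1}
\subsection{Wiener process}
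Let $(\FF_t)$ be the augmented natural filtration of $\mathsf W$ on $(\Omega,\FF,\mathbb P)$, and write $\E_t=\E[\,\cdot\mid\FF_t]$. If $\xi$ is integrable and $\FF_c$-measurable, then $\E_t\xi\to\xi$ in $L^1$ as $t\uparrow c$. The norm and inner product of $\HH$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ or $L^2(\Omega,\HH)$. A control is a progressively measurable $\HH$-valued process $u$ with $\int_J\|u(t)\|_2^2\dd t<\infty$. The positive martingale
\[
\mathcal E_t=\exp\Big(\int_0^tb\dW-\frac12\int_0^tb^2\dd s\Big)
\]
solves $\mathrm d\mathcal E=b\mathcal E\dW$ and is bounded in $L^2(\Omega)$. We refer to \cite{DZ} for stochastic integration in $\HH$.

\subsection{Integrodifferential equation}
We write $(k*y)(t)=\int_0^tk(t-s)y(s)\dd s$ and $S(t)=e^{tA}$. Let $r\in C^1(J)$ be the solution of $r+k*r=k$. Gronwall's lemma gives
\begin{equation}\label{rk}
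\sup_{[0,t]}|r|\le C\sup_{[0,t]}|k|,\qquad t\in J .
\end{equation}

\begin{theorem}[\cite{Gri}]
There is a unique strongly continuous family $(\Re(t))_{t\in J}$ of bounded operators on $\HH$ such that $\Re(0)=I$ and, for $x\in\mathcal D(A)$, the function $y=\Re(\cdot)x$ belongs to $C^1(J,\HH)\cap C(J,\mathcal D(A))$ and solves $y'=Ay+k*A^\nu y$.
\end{theorem}

We put $M=\sup_J\|\Re(t)\|$. The next lemma follows from Picard iteration, It\^o's isometry and Gronwall's lemma.

\begin{lemma}\label{gron}
Let $\Phi$ be a progressively measurable $\HH$-valued process with $\sup_J\|\Phi(t)\|_2<\infty$. The equation
$w(t)=\Phi(t)+\int_0^t\Re(t-s)b(s)w(s)\dW(s)$
has a unique solution in the same class, and
$\|w(t)-\Phi(t)\|_2^2\le C\int_0^t\|\Phi(s)\|_2^2\dd s$.
\end{lemma}

Let $\rho$ be the distance to $\omega$ measured along paths in $\OO$. It is bounded, it vanishes on $\omega$, and $|\nabla\rho|\le1$. For $\kappa\ge0$ put $|x|_\kappa=\|e^{\kappa\rho}x\|$, and denote the associated operator norm in the same way. We regard $L^2(\omega)$ as a subspace of $\HH$.

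\begin{lemma}\label{heat}
\begin{enumerate}
\item[(i)] $|S(t)|_\kappa\le e^{\kappa^2t}$.
\item[(ii)] Let $x\in\HH$ and $\Sigma>0$. Suppose that $\langle S(\tau)v,x\rangle=O(e^{-\Sigma^2/(4\tau)})$ as $\tau\downarrow0$, for each $v\in L^2(\omega)$. Then $x=0$ on $\{\rho<\Sigma\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Davies--Gaffney estimate \cite{Da}. Indeed, $w=S(t)x$ satisfies
\[
\frac{\mathrm d}{\mathrm dt}|w|_\kappa^2\le-2|\nabla w|_\kappa^2+4\kappa|\nabla w|_\kappa|w|_\kappa\le2\kappa^2|w|_\kappa^2 .
\]
For (ii), let $w(s)=\cos(s\sqrt{-A})x$. Kannai's formula reads
\[
\langle S(\tau)v,x\rangle=(\pi\tau)^{-1/2}\int_0^\infty e^{-s^2/(4\tau)}\langle v,w(s)\rangle\dd s .
\]
So the entire function $\lambda\mapsto\int_0^\Sigma e^{\lambda(\Sigma^2-s^2)}\langle v,w(s)\rangle\dd s$ is bounded on the positive real axis. It has exponential type, is bounded for $\operatorname{Re}\lambda\le0$, and tends to $0$ as $\lambda\to-\infty$. By the Phragm\'en--Lindel\"of and Liouville theorems it is zero. Hence $w$ vanishes on $(-\Sigma,\Sigma)\times\omega$.

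By the Holmgren--John theorem (\cite{Jo}; see also \cite[\S8.6]{Ho}), a distribution solution of the wave equation in $\mathbb R\times\OO$ with this property vanishes where $|s|+\rho<\Sigma$. Since $w\in C(\mathbb R,\HH)$ and $w(0)=x$, the claim follows.
\end{proof}

\begin{definition}
A mild solution of \eqref{sys} for the control $u$ is a progressively measurable process $\vartheta\in C(J,L^2(\Omega,\HH))$ that satisfies the initial condition in \eqref{sys} and
\begin{equation}\label{mild}
\begin{split}
\vartheta(t)={}&\Re(t)\vartheta(0)+\int_0^t\Re(t-s)\big[\one_\omega u(s)+f(s,\vartheta(s))\big]\dd s\\
&+\int_0^t\Re(t-s)\big[b(s)\vartheta(s)+g(s,\vartheta(s))\big]\dW(s).
\end{split}
\end{equation}
The reachable set $\mathcal R(c)$ consists of the values $\vartheta(c)$ of all mild solutions, for all controls. The system is approximately controllable on $J$ if $\mathcal R(c)$ is dense in $L^2(\Omega,\FF_c;\HH)$.
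\end{definition}

\begin{remark}
In \cite{Ly} the nonlocal condition is $\vartheta(0)=\int_0^c\zeta(s,\vartheta(s))\dd s$. Since $\FF_0$ is trivial, an adapted process satisfying it also satisfies our condition with $\vartheta_0=0$. Theorems \ref{est} and \ref{neg} below therefore apply to that formulation too.
\end{remark}

\section{Existence and estimates of mild solutions of system \eqref{sys}}\label{sec2}
We use the following assumptions on the nonlinear terms.
\begin{enumerate}
\item[\textbf{(H1)}] The maps $f,g,\zeta:J\times\HH\to\HH$ are Borel and bounded. We put $M_0=\sup\|f\|+\sup\|g\|$.
\item[\textbf{(H2)}] In the second variable, $f$ and $g$ are $L_0$-Lipschitz and $\zeta$ is $L_\zeta$-Lipschitz. Moreover $cL_\zeta\Gamma<1$, where
$\Gamma=\sqrt3M\exp\big(\frac32cM^2[cL_0^2+(\|b\|_\infty+L_0)^2]\big)$.
\end{enumerate}

\begin{theorem}\label{exist}
Under \textbf{(H1)} and \textbf{(H2)}, system \eqref{sys} has exactly one mild solution for each control.
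\end{theorem}
\begin{proof}
Replace $\vartheta(0)$ in \eqref{mild} by a given $x\in\HH$. The right side is a contraction for the norm $\sup_Je^{-\lambda t}\|\vartheta(t)\|_2$ when $\lambda$ is large. Let $Y(\cdot;x,u)$ be its fixed point. It\^o's isometry and Gronwall's lemma give
\begin{equation}\label{lip}
\|Y(t;x,u)-Y(t;x',u)\|_2\le\Gamma\|x-x'\| .
\end{equation}
Hence $G_u(x)=\vartheta_0+\E\int_0^c\zeta(s,Y(s;x,u))\dd s$ is a contraction of $\HH$ with constant $cL_\zeta\Gamma$. Its fixed points correspond exactly to the mild solutions.
\end{proof}

In the rest of this section we drop \textbf{(H2)}. We assume \textbf{(H1)} and the following.
\begin{enumerate}
\item[\textbf{(H3)}] There is $b_0>0$ such that $|b|\ge b_0$ on $J\times\Omega$.
\item[\textbf{(H4)}] There are $\delta_0\in(0,c]$ and $K_0\ge1$ such that \eqref{dini} holds and $|k|$ is almost increasing on $[0,\delta_0]$, that is,
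$|k(s)|\le K_0|k(t)|$ for $0\le s\le t\le\delta_0$.
\end{enumerate}
Note that \textbf{(H4)} forces $k\ne0$ on $(0,\delta_0]$.

Fix an open set $U\subset\OO$ disjoint from $\omega$, a function $\phi\in C_c^\infty(U)$, and a mild solution $\vartheta$ for some control. For $j\ge0$ put
\[
y_j=\langle\vartheta,\Delta^j\phi\rangle,\qquad z_j=k*y_{j+\nu},\qquad f_j=\langle f(\cdot,\vartheta),\Delta^j\phi\rangle,\qquad g_j=\langle g(\cdot,\vartheta),\Delta^j\phi\rangle .
\]
For $\psi\in\mathcal D(A)$ we have
$\frac{\mathrm d}{\mathrm dt}\langle\Re x,\psi\rangle=\langle\Re x,A\psi\rangle+k*\langle\Re x,A^\nu\psi\rangle$,
first for $x\in\mathcal D(A)$ and then, by density, for $x\in\HH$. Insert this in \eqref{mild} and apply the stochastic Fubini theorem. Since $\Delta^j\phi=0$ on $\omega$, the control disappears:
\begin{equation}\label{chain}
\mathrm dy_j=(y_{j+1}+z_j+f_j)\dd t+(by_j+g_j)\dW,\qquad j\ge0 .
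\end{equation}
We use the continuous versions of the $y_j$. By Doob's inequality, $\E\sup_J|y_j|^2<\infty$. Set
\begin{gather*}
N_j=\sup_{t\in J}\|y_j(t)\|_2,\qquad F_j=\Big(\E\int_0^c(f_j^2+g_j^2)\dd t\Big)^{1/2},\qquad X_j=z_j'-z_{j+1},\\
\overline N_j=\max_{j\le i\le j+5}N_i,\qquad B_j(T)=\max_{j\le i\le j+5}\big(\|y_i(T)\|_2+F_i\big).
\end{gather*}
Until the end of this section, $C$ denotes constants that depend only on $c,k,\nu,b_0$ and $\|b\|_\infty$. In particular, they do not depend on $j$, $\phi$ or $u$. For $0\le t\le s\le c$, equation \eqref{chain} gives
\begin{align}
\|y_j(t)\|_2&\le\|y_j(s)\|_2+C(s-t)(N_j+N_{j+1})+CF_j,\label{back}\\
\|y_j(s)-y_j(t)\|_2&\le C(s-t)^{1/2}(N_j+N_{j+1})+CF_j.\label{hold}
\end{align}
To get \eqref{back}, apply $\E_t$, which removes the stochastic integral.

The first lemma recovers the memory term from the state at the same time.

\begin{lemma}\label{A}
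For $j\ge0$, $0<T\le c$ and $0<h\le\min(T,1)$,
\[
\|X_j(T)\|_2\le C\big(h^{-5/2}B_j(T)+h^{1/2}\overline N_j\big).
\]
\end{lemma}
\begin{proof}
Write $t_0=T-h$, $B=B_j(T)$ and $\overline N=\overline N_j$.

\stp1 Let $\Psi\in C_c^1(t_0,T)$ and $L=\|\Psi'\|_{L^2}$. Then $|\Psi|\le L$ and $\|\Psi\|_{L^2}\le hL$. On $[t_0,T]$ define $q_0=-\Psi'/b$, $q_1=-\Psi/b$, $q_2=0$, and
\[
p_0=\Psi+\int_{t_0}^{\,\cdot}q_0\dW,\qquad
p_1=-\int_{t_0}^{\,\cdot}(p_0-\Psi)\dd s+\int_{t_0}^{\,\cdot}q_1\dW,\qquad
p_2=-\int_{t_0}^{\,\cdot}p_1\dd s .
\]
With $p_{-1}=0$, these processes satisfy $p_i(t_0)=0$ and $\mathrm dp_i=-(p_{i-1}+bq_i)\dd t+q_i\dW$. Moreover
\begin{equation}\label{pi}
\E_{t_0}p_0=\Psi,\qquad\E_{t_0}p_1=\E_{t_0}p_2=0,\qquad\E_{t_0}p_i(t)^2\le(Ch^iL)^2 .
\end{equation}
By the conditional Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\|\E_{t_0}[p_i(t)V]\|_2\le Ch^iL\|V\|_2,\qquad V\in L^2(\Omega).
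\end{equation}

\stp2 Let $l\in\{j,j+1\}$ and apply It\^o's formula to $\sum_{i=0}^2p_iy_{l+i}$. The terms $bq_iy_{l+i}$ cancel, and the terms $p_iy_{l+i+1}$ telescope. The stochastic integrals are martingales by the Burkholder--Davis--Gundy inequality. Thus
\begin{equation}\label{dual}
\E_{t_0}\sum_{i=0}^2p_i(T)y_{l+i}(T)=\E_{t_0}\int_{t_0}^T\Big[p_2y_{l+3}+\sum_{i=0}^2\big(p_iz_{l+i}+p_if_{l+i}+q_ig_{l+i}\big)\Big]\mathrm dt .
\end{equation}
For $j\le n\le j+3$ split $z_n=z_n^-+z_n^+$, where $z_n^-(t)=\int_0^{t_0}k(t-s)y_{n+\nu}(s)\dd s$ is $\FF_{t_0}$-measurable. By \eqref{pi}, the terms $z^-_{l+i}$ contribute exactly $\int\Psi z_l^-\dd t$ to \eqref{dual}. By \eqref{back},
\[
\|z_n^+(t)\|_2\le Ch(B+h\overline N),\qquad t\in[t_0,T].
\]
We bound the other terms of \eqref{dual} in $L^2(\Omega)$, using \eqref{cs} and $\int q_i^2\dd t\le CL^2$. The left side and the terms with $f$ and $g$ are at most $CLB$. The term with $y_{l+3}$ is at most $CLh^3\overline N$. The terms with $z^+$ are at most $CLh^2(B+h\overline N)$, and so is $\int\Psi z_l^+\dd t$. Therefore
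\begin{equation}\label{avg}
\Big\|\int_{t_0}^T\Psi z_l\dd t\Big\|_2\le C\|\Psi'\|_{L^2}\,(B+h^3\overline N),\qquad l\in\{j,j+1\}.
\end{equation}

\stp3 Choose a nonnegative $\psi\in C_c^2(t_0,T)$ with $\int\psi=1$ and $\|\psi'\|_{L^2}+\|\psi''\|_{L^2}\le Ch^{-5/2}$. Since $\int\psi X_j=-\int\psi'z_j-\int\psi z_{j+1}$, estimate \eqref{avg} gives
\[
\Big\|\int_{t_0}^T\psi X_j\dd t\Big\|_2\le C(h^{-5/2}B+h^{1/2}\overline N).
\]
Finally, $X_j=k(0)y_{j+\nu}+k'*y_{j+\nu}-k*y_{j+\nu+1}$. Hence \eqref{hold} yields $\|X_j(T)-X_j(t)\|_2\le C(B+h^{1/2}\overline N)$ for $t\in[t_0,T]$, and the lemma follows.
\end{proof}

The second lemma recovers the recent past from the memory term.

\begin{lemma}\label{B}
There is $\delta\in(0,\min(\delta_0,1)]$, depending only on $k$, such that for $j\ge0$, $0<T\le c$ and $0<h\le\min(T,1)$,
\begin{equation}\label{key}
\Big(\int_{(T-\delta)^+}^Tk(T-s)^2\|y_{j+\nu}(s)\|_2^2\dd s\Big)^{1/2}\le C\big(h^{-5/2}B_j(T)+h^{1/2}\overline N_j\big).
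\end{equation}
\end{lemma}
\begin{proof}
Let $n=j+\nu$. Put $(\alpha,\beta)=(k,k*k)$ if $\nu=0$, and $(\alpha,\beta)=(r,(k*r)')$ if $\nu=1$.

\stp1 We claim that $X_j(T)=Z(T)$, where
\[
Z(t)=\alpha(T)y_n(0)+\int_0^t\big[\beta(T-s)y_n+\alpha(T-s)f_n\big]\dd s+\int_0^t\alpha(T-s)(by_n+g_n)\dW .
\]
Integration by parts gives $z_j'(T)=k(T)y_n(0)+\int_0^Tk(T-s)\dd y_n(s)$. If $\nu=0$, the claim follows on inserting \eqref{chain}. If $\nu=1$, the identity $r+r*k=k$ gives $z_{j+1}=k*y_{n+1}=r*(y_{n+1}+z_n)$. Hence
\[
z_{j+1}(T)=\int_0^Tr(T-s)\big[\mathrm dy_n-f_n\dd s-(by_n+g_n)\dW\big].
\]
Subtract this from $z_j'(T)$. Since $k-r=k*r$ vanishes at $0$, we have
\[
\int_0^T(k-r)(T-s)\dd y_n(s)=-(k-r)(T)y_n(0)+(\beta*y_n)(T),
\]
and the claim follows.

\stp2 By \eqref{rk} and \textbf{(H4)}, for $t\le\delta_0$ we have $\sup_{[0,t]}(|k|+|r|)\le C|k(t)|$ and $|(k-r)(t)|\le Ct|k(t)|$. Also $(k*r)'=k(0)r+k'*r$. So for small $\delta$,
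\[
\tfrac12|k|\le|\alpha|\le2|k|,\qquad|\beta|\le C|k|\qquad\text{on }[0,\delta].
\]
Let $I=[(T-\delta)^+,T]$ and $V(s)=|k(T-s)y_n(s)|$. Write $\mathrm dZ=a\dd s+\sigma\dW$. On $I$,
\[
a^2\le C(V^2+f_n^2),\qquad\sigma^2\ge\tfrac18b_0^2V^2-Cg_n^2 .
\]
For $\lambda>0$, It\^o's formula for $e^{\lambda s}Z(s)^2$ gives
\[
e^{\lambda T}\E Z(T)^2\ge\E\int_Ie^{\lambda s}(\lambda Z^2+2Za+\sigma^2)\dd s\ge\E\int_Ie^{\lambda s}(\sigma^2-a^2/\lambda)\dd s .
\]
Fixing $\lambda$ large, we get $\E\int_IV^2\dd s\le C(\|X_j(T)\|_2^2+F_n^2)$. Now apply Lemma \ref{A}.
\end{proof}

We next iterate \eqref{key} in time. Put $m=\lceil c/\delta\rceil$, $P=15^m$, and
\[
D_j=\max_{i\le j}\big(\|y_i(c)\|_2+F_i\big),\qquad N_j^*=\max_{i\le j}N_i,\qquad
\chi(t)=\min\Big\{t,\min_{[t,\delta]}|k|\Big\}\quad(0<t\le\delta).
\]
The function $\chi$ is positive and nondecreasing, and $\chi(t)\ge\min\{t,|k(t)|/K_0\}$. Hence
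\begin{equation}\label{dini2}
\int_0^\delta\sqrt{t^{-1}\log(1/\chi(t))}\dd t<\infty .
\end{equation}

\begin{lemma}\label{Cc}
For $j\ge\nu m$, $n\ge1$, $0<\ell\le\delta$ and $0<\eps\le\chi(\ell/(2m))$,
\begin{equation}\label{interp}
N_j\le C\sum_{i=0}^{n-1}\frac{\ell^i}{i!}\big(\eps^{-P}D_{j+i+P}+\eps N^*_{j+i+P}\big)+\frac{\ell^n}{n!}N_{j+n}.
\end{equation}
\end{lemma}
\begin{proof}
We treat $[0,c-\ell]$ in the first two steps and $[c-\ell,c]$ in the third.

\stp1 Let $0\le t<T\le c$ with $T-t\le\delta$, and let $0<\eta\le\chi((T-t)/2)$. For $s\in[t,t+\eta]$ we have $|k(T-s)|\ge\eta$. Average \eqref{back} over these $s$ and use \eqref{key} with $h=\eta^5$. For every $l\ge0$ this gives
\begin{equation}\label{one}
\begin{split}
\|y_{l+\nu}(t)\|_2&\le C\eta^{-3/2}\big(\eta^{-25/2}B_l(T)+\eta^{5/2}\overline N_l\big)+C\eta\overline N_l+CF_{l+\nu}\\
&\le C\big(\eta^{-14}B_l(T)+\eta\overline N_l\big).
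\end{split}
\end{equation}

\stp2 Let $t\le c-\ell$ and $l\ge\nu m$. Put $t_i=t+i(c-t)/m$ and $\eta_i=\eps^{15^i}$. The steps $t_{i+1}-t_i$ lie in $[\ell/m,\delta]$, so \eqref{one} applies on $[t_i,t_{i+1}]$ with $\eta=\eta_i$. Let $a_i$ be the maximum of $\|y_p(t_i)\|_2$ over $l-\nu i\le p\le l+5i$. Then $a_m\le D_{l+5m}$ and
\[
a_i\le C\eta_i^{-14}(a_{i+1}+D_{l+5m})+C\eta_iN^*_{l+5m},\qquad0\le i<m .
\]
Since $(\eta_0\cdots\eta_{i-1})^{-14}=\eps/\eta_i$, we obtain
\begin{equation}\label{far}
\|y_l(t)\|_2\le C\big(\eps^{-P}D_{l+5m}+\eps N^*_{l+5m}\big),\qquad t\le c-\ell,\quad l\ge\nu m .
\end{equation}
For $l=j$ this is bounded by the term $i=0$ of \eqref{interp}.

\stp3 Let $s\in[c-\ell,c]$ and $l\ge\nu m$. By \textbf{(H4)},
\[
\|z_l(s)\|_2\le C\sup_{t\le c-\ell}\|y_{l+\nu}(t)\|_2+K_0\int_{c-\ell}^c|k(c-t)|\,\|y_{l+\nu}(t)\|_2\dd t .
\]
Use \eqref{far} for the first term, and \eqref{key} with $T=c$, $h=\eps^2$ for the second. As $5m+1\le P$, we get
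\begin{equation}\label{zl}
\|z_l(s)\|_2\le C\big(\eps^{-P}D_{l+P}+\eps N^*_{l+P}\big).
\end{equation}
For $t\in[c-\ell,c]$, apply It\^o's formula on $[t,c]$ to $s\mapsto\sum_{i<n}(t-s)^iy_{j+i}(s)/i!$. The result is
\[
y_j(t)=\E_t\Big[\sum_{i<n}\frac{(t-c)^i}{i!}y_{j+i}(c)-\int_t^c\Big(\sum_{i<n}\frac{(t-s)^i}{i!}(z_{j+i}+f_{j+i})+\frac{(t-s)^{n-1}}{(n-1)!}y_{j+n}\Big)\mathrm ds\Big].
\]
Together with \eqref{zl}, this bounds $\|y_j(t)\|_2$ by the right side of \eqref{interp}.
\end{proof}

Inequality \eqref{interp} loses derivatives. The following weights will absorb the loss.

\begin{lemma}\label{W}
There is a nondecreasing sequence $(\Lambda_n)_{n\ge1}$, with $\Lambda_1=1$, that has the following properties.
\begin{enumerate}
\item[(i)] $\Lambda_{2n}\le16\Lambda_n$ and $n/\Lambda_n\to0$.
\item[(ii)] For each $\eta>0$, $\chi(\eta n/\Lambda_n)\ge e^{-n}$ for all large $n$.
\item[(iii)] Let $\mu_0=1$ and $\mu_j=\Lambda_1\cdots\Lambda_j$. For every open $U\subset\OO$, the space
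\[
\mathcal G(U)=\Big\{\phi\in C_c^\infty(U):\ \sup_jR^j\|\Delta^j\phi\|/\mu_j<\infty\text{ for every }R>0\Big\}
\]
is dense in $L^2(U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a positive, nonincreasing, summable sequence $(a_n)$, put $s_i=\sum_{n\ge i}a_n$ and
\[
a_n^\sharp=\sum_{i\ge1}\frac{a_i}{i\sqrt{s_i}}\min\{1,i^2/n^2\}.
\]
This sequence is positive and nonincreasing, and $a^\sharp_{2n}\ge a^\sharp_n/4$. It is summable, since $\sum_na_n^\sharp\le2\sum_ia_i/\sqrt{s_i}\le4\sqrt{s_1}$. The terms with $n/2\le i\le n$ give $a_n^\sharp\ge a_n/(8\sqrt{s_{\lceil n/2\rceil}})$, so $a_n^\sharp/a_n\to\infty$.

Let $t_n=\sup\{t\in(0,\delta]:\chi(t)<e^{-n}\}$ and $a_n=\sqrt{t_n/n}$. This sequence is positive and nonincreasing. It is summable by \eqref{dini2}, because
\[
\sum_na_n=\sum_n\frac1{\sqrt n}\int_0^{t_n}\frac{\mathrm dt}{2\sqrt t}\le\int_0^\delta\sum_{n<\log(1/\chi(t))}\frac{\mathrm dt}{2\sqrt{nt}}\le\int_0^\delta\sqrt{t^{-1}\log(1/\chi(t))}\dd t .
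\]
Set $\Lambda_n=(a_1^\sharp/a_n^\sharp)^2$. Then (i) holds, since $na_n^\sharp\to0$. Also $n/(\Lambda_nt_n)\to\infty$. Hence $t_n<\eta n/\Lambda_n\le\delta$ for large $n$, which gives (ii).

For (iii) we use \cite[Theorem 1.3.5]{Ho}. If $d_0\ge d_1\ge\dots>0$ is summable, there is a smooth $\psi\ge0$ supported in $[0,\sum d_i]$ with $\int\psi=1$ and $|\psi^{(p)}|\le2^p/(d_0\cdots d_p)$. Let $(e_n)=(a^\sharp)^\sharp$, so that $e_n^{-2}=o(\Lambda_n)$. For $\eta>0$ take $d_0=\eta e_1$ and $d_{2n-1}=d_{2n}=\eta e_n$. Then $\sup_jR^j\|\psi^{(2j)}\|_\infty/\mu_j<\infty$ for every $R$. Since $\mu_i\mu_j\le\mu_{i+j}$, the function $\varphi(x)=\psi(x_1)\cdots\psi(x_d)$ satisfies $\sup_jR^j\|\Delta^j\varphi\|_\infty/\mu_j<\infty$ for every $R$. As $\eta\to0$, these functions form an approximate identity. Convolving them with compactly supported elements of $L^2(U)$ proves (iii).
\end{proof}

\begin{theorem}\label{est}
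Assume \textbf{(H1)}, \textbf{(H3)} and \textbf{(H4)}. Let $U\subset\OO$ be open and disjoint from $\omega$, and let $\phi\in\mathcal G(U)$. There is a constant $C_\phi$, independent of $u,\vartheta_0,f,g,\zeta$, such that every mild solution satisfies
\begin{equation}\label{main}
\sup_{t\in J}\|\langle\vartheta(t),\Delta^j\phi\rangle\|_2\le C_\phi\,\mu_j\big(\|\one_U\vartheta(c)\|_2+M_0\big),\qquad j\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
The number $\mathbf N=\sup_jN_j/\mu_j$ is finite, because $\phi\in\mathcal G(U)$ and $\sup_J\|\vartheta(t)\|_2<\infty$. Since $(\mu_j)$ is nondecreasing, $N_j^*\le\mathbf N\mu_j$.

\stp1 Let $0<\eta\le1/(16e)$ be so small that $\eta n/\Lambda_n\le\delta$ for all $n$. For $j\ge\nu m$, take
\[
n=j+1,\qquad\ell=\eta n/\Lambda_n .
\]
By Lemma \ref{W}(i), $\Lambda_n\le16n^4$ and $\Lambda_{2n+P}\le C_0\Lambda_n$, with $C_0$ depending only on $P$. Therefore
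\begin{gather*}
\frac{\ell^n}{n!}\mu_{j+n}\le\frac{(16\eta n)^n}{n!}\mu_j\le(16e\eta)^n\mu_j\le16e\eta\,\mu_j,\\
\sum_{i<n}\frac{\ell^i}{i!}\mu_{j+i+P}\le(C_0\Lambda_n)^Pe^{C_0\eta n}\mu_j\le e^{C_1n}\mu_j,
\end{gather*}
with $C_1$ independent of $\eta$ and $j$.

\stp2 By Lemma \ref{W}(ii) and the positivity of $\chi$, there is $L=L(\eta)\ge1$ such that, for all $n\ge1$,
\[
e^{-Ln}\le\chi\big(\eta n/(2m\Lambda_n)\big),\qquad e^{(C_1-L)n}\le\eta .
\]
Put $R=e^{PL+C_1}$ and $\mathbf D=\sup_jR^jD_j/\mu_j$. Then $D_{j+i+P}\le\mathbf DR^{-n}\mu_{j+i+P}$. Lemma \ref{Cc} with $\eps=e^{-Ln}$ now gives
\begin{equation}\label{abs}
N_j/\mu_j\le C(\mathbf D+\eta\mathbf N),\qquad j\ge\nu m,
\end{equation}
where $C$ does not depend on $\eta$.

If $\nu=1$, integrate \eqref{chain} over $[t,c]$ and apply $\E_t$. Since $z_j=k*y_{j+1}$, this gives $N_j\le C(D_j+N_{j+1})$. Hence \eqref{abs} extends to $0\le j<m$, with a larger constant that is still independent of $\eta$. In both cases $\mathbf N\le C(\mathbf D+\eta\mathbf N)$. We fix $\eta$ with $C\eta\le\frac12$, which also fixes $R$, and conclude that $\mathbf N\le2C\mathbf D$.

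\stp3 The functions $\Delta^i\phi$ are supported in $U$, so
\[
D_j\le C\big(\|\one_U\vartheta(c)\|_2+M_0\big)\max_{i\le j}\|\Delta^i\phi\| .
\]
The sequence $R^{-j}\mu_j$ is eventually increasing, and $\phi\in\mathcal G(U)$. Hence $\mathbf D\le C_\phi(\|\one_U\vartheta(c)\|_2+M_0)$, which proves \eqref{main}.
\end{proof}

\begin{remark}
The proof uses only \eqref{chain} and the finiteness of $\sup_J\|\one_U\vartheta(t)\|_2$. The initial and boundary conditions play no role. So \eqref{main} remains true with an additional diffusion control supported in $\omega$. It also remains true with boundary controls, for weak solutions that are bounded on $J$ in $L^2(\Omega,L^2(U))$.
\end{remark}

\section{Approximate controllability results}\label{sec3}
From now on $U=\OO\setminus\overline\omega$. We begin with the negative results.

\begin{theorem}\label{neg}
Assume \textbf{(H1)}, \textbf{(H3)}, \textbf{(H4)} and $U\ne\emptyset$. Let $\xi\in L^2(\Omega,\FF_{t_*};\HH)$ for some $t_*<c$, with $\one_U\xi\ne0$. There is $c_\xi>0$, independent of $\vartheta_0,f,g,\zeta$, such that
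\[
\|\vartheta(c)-\lambda\xi\|_2\ge c_\xi\lambda-M_0
\]
for every $\lambda>0$, every control and every mild solution. In particular, system \eqref{sys} is not approximately controllable on $J$, even if only deterministic targets are considered.
\end{theorem}
\begin{proof}
By Lemma \ref{W}(iii) there is $\phi\in\mathcal G(U)$ with $a=\|\langle\xi,\phi\rangle\|_2>0$. We use the notation of Section \ref{sec2} for this $\phi$, and now allow $C$ to depend on $\phi$ and $\xi$. Put $\Theta=\|\vartheta(c)-\lambda\xi\|_2+M_0$. Then $F_0\le C\Theta$ and $\|y_0(c)\|_2\ge\lambda a-C\Theta$. By Theorem \ref{est},
\[
N_0+N_1\le C(\Theta+\lambda).
\]
Let $0<h\le\min(c-t_*,1)$. Since $\xi$ is $\FF_{c-h}$-measurable, $\|y_0(c)-\E_{c-h}y_0(c)\|_2\le C\Theta$. Integrate \eqref{chain} over $[c-h,c]$ and apply the orthogonal projection $I-\E_{c-h}$. This gives
\[
\Big\|\int_{c-h}^cby_0\dW\Big\|_2\le C\Theta+Ch(\Theta+\lambda).
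\]
On the other hand, It\^o's isometry and \eqref{hold} give
\[
\Big\|\int_{c-h}^cby_0\dW\Big\|_2\ge b_0h^{1/2}\inf_{c-h\le s\le c}\|y_0(s)\|_2\ge b_0h^{1/2}\big(\lambda a-C\Theta-Ch^{1/2}(\Theta+\lambda)\big).
\]
Thus $\lambda a\le Ch^{-1/2}\Theta+Ch^{1/2}\lambda$. Fixing $h$ with $Ch^{1/2}\le a/2$, we obtain $\Theta\ge c_\xi\lambda$.
\end{proof}

For the linear system, the deterministic problem has a complete answer.

\begin{theorem}\label{pairs}
Assume \textbf{(H3)}, \textbf{(H4)} and $f=g=\zeta=0$. Suppose that $\partial\omega$ has Lebesgue measure zero, and let $\vartheta_0,\vartheta_1\in\HH$. Then $\vartheta_1\in\overline{\mathcal R(c)}$ if and only if $\vartheta_0=\vartheta_1=0$ almost everywhere in $\OO\setminus\omega$.
\end{theorem}
\begin{proof}
Let $\vartheta_1\in\overline{\mathcal R(c)}$. Theorem \ref{neg}, with $M_0=0$ and $\lambda=1$, shows that $\one_U\vartheta_1=0$. Hence $\|\one_U\vartheta(c)\|_2$ can be made arbitrarily small. Estimate \eqref{main} with $j=0$ and $t=0$ then gives $\langle\vartheta_0,\phi\rangle=0$ for all $\phi\in\mathcal G(U)$. So $\one_U\vartheta_0=0$.

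Conversely, let $\vartheta_0,\vartheta_1\in L^2(\omega)$ and take
$u_h=-h^{-1}\one_{[0,h]}\vartheta_0+h^{-1}\one_{[c-h,c]}\vartheta_1$.
The functions $\Phi_h(t)=\Re(t)\vartheta_0+\int_0^t\Re(t-s)u_h(s)\dd s$ are uniformly bounded. As $h\to0$, we have $\Phi_h(t)\to0$ for $0<t<c$, and $\Phi_h(c)\to\vartheta_1$. By Lemma \ref{gron}, the corresponding final states converge to $\vartheta_1$.
\end{proof}

For the positive result we replace \textbf{(H3)} and \textbf{(H4)} by the following hypothesis.
\begin{enumerate}
\item[\textbf{(H5)}] $k(0)=0$, and there are $K,K_1>0$ such that $\int_0^t|k'(s)|\dd s\le K_1e^{-K/t}$ for $0<t\le c$.
\end{enumerate}

\begin{lemma}\label{res}
Under \textbf{(H5)} there is $C$ such that, for all $\kappa\ge0$ and $0<t\le c$,
\[
|\Re(t)|_\kappa\le Ce^{\kappa^2t},\qquad|\Re(t)-S(t)|_\kappa\le Ce^{\kappa^2t-K/t}.
\]
\end{lemma}
\begin{proof}
We have $r(0)=0$ and $r'=k'-k'*r$. Hence $\sup_{[0,t]}(|k|+|r|)+\int_0^t|r'|\le Ce^{-K/t}$. Let $x\in\mathcal D(A)$ and $y=\Re(\cdot)x$. If $\nu=1$, convolving the equation of $y$ with $r$ gives $k*Ay=r*y'=r'*y-r\,x$. In both cases, therefore,
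\[
\Re(t)=S(t)+\int_0^tS(t-s)Q(s)\dd s,\qquad
Q=\begin{cases}k*\Re,&\nu=0,\\ r'*\Re-rI,&\nu=1.\end{cases}
\]
Let $\Xi(t)=\sup_{s\le t}e^{-\kappa^2s}|\Re(s)|_\kappa$, which is finite and at least $1$. Then $|Q(s)|_\kappa\le Ce^{\kappa^2s-K/s}\,\Xi(s)$. By Lemma \ref{heat}(i),
\[
e^{-\kappa^2t}|\Re(t)-S(t)|_\kappa\le Ce^{-K/t}\int_0^t\Xi(s)\dd s .
\]
In particular $\Xi(t)\le1+C\int_0^t\Xi$. Gronwall's lemma gives $\Xi\le C$, and both estimates follow.
\end{proof}

\begin{theorem}\label{pos}
Assume \textbf{(H1)}, \textbf{(H2)} and \textbf{(H5)}. Then system \eqref{sys} is approximately controllable on $J$, for every nonempty open set $\omega\subset\OO$.
\end{theorem}
\begin{proof}
Fix $\eps\in(0,c)$ and consider only controls that vanish on $[0,c-\eps]$. Let $w^u$ be the solution of
\[
w^u(t)=\int_0^t\Re(t-s)\one_\omega u(s)\dd s+\int_0^t\Re(t-s)b(s)w^u(s)\dW(s).
\]
In Steps 1 and 2 we show that the variables $w^u(c)$ are dense in $L^2(\Omega,\FF_c;\HH)$. They form a linear space, so let $\xi$ be orthogonal to all of them.

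\stp1 Fix $t_0\in(c-\eps,c)$, a bounded real $\FF_{t_0}$-measurable variable $\eta$, and $v\in L^2(\omega)$. Let $0<\tau<c-t_0$ and $t_1=c-\tau$. Use the controls $h^{-1}\one_{[t_1,t_1+h]}\eta\mathcal E_{t_1}v$ and let $h\to0$. Lemma \ref{gron} shows that $\E\langle w(c),\xi\rangle=0$, where
\[
w(t)=\eta\mathcal E_{t_1}\Re(t-t_1)v+\int_{t_1}^t\Re(t-s)b(s)w(s)\dW(s),\qquad t_1\le t\le c .
\]
The process $\widetilde w(t)=\eta\mathcal E_tS(t-t_1)v$ solves the same equation with $S$ in place of $\Re$. So $E=w-\widetilde w$ satisfies
\[
E(t)=\eta\mathcal E_{t_1}(\Re-S)(t-t_1)v+\int_{t_1}^t(\Re-S)(t-s)\,b\widetilde w\dW+\int_{t_1}^t\Re(t-s)\,bE\dW .
\]
Put $q(t)=e^{-2\kappa^2(t-t_1)}\E|E(t)|_\kappa^2$, and note that $|v|_\kappa=\|v\|$. It\^o's isometry for the Hilbert norm $|\cdot|_\kappa$, with Lemmas \ref{heat}(i) and \ref{res}, gives $q(t)\le Ce^{-2K/\tau}+C\int_{t_1}^tq$. Hence
\begin{equation}\label{err}
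\big(\E|E(c)|_\kappa^2\big)^{1/2}\le Ce^{\kappa^2\tau-K/\tau},
\end{equation}
with $C$ independent of $\kappa$ and $\tau$.

\stp2 Suppose that $\xi=0$ on $\{\rho<R\}$ almost surely. This is trivially true for $R=0$. Let $x=\E[\eta\mathcal E_c\xi]\in\HH$. Then
\[
|\langle S(\tau)v,x\rangle|=|\E\langle\widetilde w(c),\xi\rangle|=|\E\langle E(c),\xi\rangle|\le Ce^{-\kappa R+\kappa^2\tau-K/\tau}
\]
by \eqref{err}. For $\kappa=R/(2\tau)$ the right side is $Ce^{-\Sigma^2/(4\tau)}$, where $\Sigma^2=R^2+4K$. By Lemma \ref{heat}(ii), $x=0$ on $\{\rho<\Sigma\}$.

Since $\eta$ is arbitrary, $\E_{t_0}[\mathcal E_c\one_{\{\rho<\Sigma\}}\xi]=0$. Letting $t_0\uparrow c$, we find that $\xi=0$ on $\{\rho<\Sigma\}$. Each repetition of this argument increases $R^2$ by $4K$. As $\rho$ is bounded, $\xi=0$.

\stp3 We use the notation of the proof of Theorem \ref{exist}. Let $\overline\vartheta$ be the mild solution for the zero control and $\overline x=\overline\vartheta(0)$. Let $\vartheta^u$ be the mild solution for $u$. The constants below do not depend on $u$ or $\eps$.

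The processes $Y(\cdot;\overline x,u)$ and $\overline\vartheta$ agree on $[0,c-\eps]$. Hence $\|G_u(\overline x)-\overline x\|\le2\eps\sup\|\zeta\|$. Since $G_u$ is a contraction, $\|\vartheta^u(0)-\overline x\|\le C\eps$. By \eqref{lip}, $\|\vartheta^u(c)-Y(c;\overline x,u)\|_2\le C\eps$.

Next, $Y(\cdot;\overline x,u)-\overline\vartheta-w^u$ solves the equation of Lemma \ref{gron}. Its forcing term $\Phi$ consists of the differences of the terms with $f$ and $g$, integrated over a subinterval of $[c-\eps,c]$. By \textbf{(H1)}, $\|\Phi(t)\|_2\le C\sqrt\eps$. Consequently
\[
\|\vartheta^u(c)-\overline\vartheta(c)-w^u(c)\|_2\le C\sqrt\eps .
\]
By Steps 1 and 2, every element of $L^2(\Omega,\FF_c;\HH)$ is at distance at most $C\sqrt\eps$ from $\mathcal R(c)$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Example}\label{sec4}
We modify the example of \cite{Ly} by localizing the control and replacing the diffusion coefficient by its linearization at zero. Let $\omega$ be a nonempty open subset of $(0,1)$ that is not dense, and consider
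\begin{equation}\label{app}
\begin{cases}
\mathrm d\vartheta=\Big[\vartheta_{xx}+\displaystyle\int_0^tk(t-s)\vartheta_{xx}(s,x)\dd s+\frac{t\vartheta}{2(1+\vartheta^2)}+\one_\omega u\Big]\mathrm dt+\frac{\vartheta}{1+e^t}\dW,\\[2mm]
\vartheta(t,0)=\vartheta(t,1)=0,\\[1mm]
\vartheta(0,x)=\lambda_0\,\E\displaystyle\int_0^cs^2\cos\big(\vartheta(s,x)/s\big)\dd s .
\end{cases}
\end{equation}
This is \eqref{sys} with $\nu=1$, $g=0$ and $b(t)=(1+e^t)^{-1}$. Hypotheses \textbf{(H1)} and \textbf{(H3)} hold. We may take $L_0=c/2$ and $L_\zeta=c|\lambda_0|$. We assume $c^2|\lambda_0|\Gamma<1$, so \textbf{(H2)} holds and each control gives exactly one mild solution.

\smallskip\noindent\textit{Nondegenerate kernels.} Let $k\in C^1(J)$ with $k(0)\ne0$. This includes the positive kernels considered in \cite{Ly}. Near $0$, $|k|$ lies between two positive constants, so \textbf{(H4)} holds. It also holds if $|k(t)|$ is comparable to a power of $t$ near $0$, and hence for every nonzero kernel analytic on $J$. By Theorem \ref{neg}, system \eqref{app} is not approximately controllable in any of these cases.

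\smallskip\noindent\textit{Flat kernels.} Let $k(t)=\exp(-t^{-\gamma})$ with $\gamma>0$, and $k(0)=0$. This kernel is smooth and increasing. The integrand in \eqref{dini} is $t^{-(1+\gamma)/2}$, so \textbf{(H4)} holds for $\gamma<1$. For $\gamma\ge1$ we have $\int_0^t|k'|=k(t)\le e\cdot e^{-1/t}$, so \textbf{(H5)} holds. By Theorems \ref{neg} and \ref{pos},
\[
\eqref{app}\text{ is approximately controllable on }J\quad\Longleftrightarrow\quad\gamma\ge1 .
\]
For these kernels the same equivalence holds for \eqref{sys} in every dimension and for both values of $\nu$, under \textbf{(H1)}--\textbf{(H3)} and for $\omega$ not dense.

\section{Conclusion}\label{sec5}
For stochastic heat systems with memory, boundedness of the diffusion coefficient cannot in general be relaxed to linear growth. A nondegenerate linear noise that is constant in space, combined with a kernel satisfying \textbf{(H4)}, prevents approximate controllability from every open set that is not dense. Under the Lipschitz and smallness condition \textbf{(H2)}, controllability returns when the kernel is as flat at the origin as $e^{-K/t}$, in the sense of \textbf{(H5)}. Both conditions concern only the behaviour of the kernel at arbitrarily short lags.

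The two conditions do not cover all kernels. For $k(t)=\exp(-1/(t|\log t|^a))$ near $0$, we have proved failure for $a>2$ and controllability for $a\le0$. The range $0<a\le2$ remains open. So does the case of kernels that satisfy neither \textbf{(H5)} nor the monotonicity condition in \textbf{(H4)}.

\end{document}
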